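# Exact and optimal compensator-based inference for signal detection from binned data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Algeri (2026b) infer the weight of a known signal over an unknown background from two samples of binned Poisson counts. Their main result is a central limit theorem for an estimator built on a smooth postulated background. We strengthen it in two ways. First, we construct an estimator that attains the semiparametric variance bound for all densities, in any dimension, with no relation between the numbers of bins and events. Its confidence set is valid in finite samples. Second, we construct an exact test whose postulated background is a Good–Turing estimate. For weak signals it has the best possible asymptotic power at every significance level, including levels that tend to zero. It remains maximin optimal when the background varies arbitrarily from bin to bin, and we compute the information available in that case.

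## 1. Introduction

A compact region $\mathcal X\subset\mathbb R^d$ is divided into bins $\Delta_1,\dots,\Delta_k$ of equal volume. In each bin we observe a physics count $n_i$ and a background-only count $m_i$. All counts are independent, with

$$
n_i\sim \mathrm{Poi}(Tf_i),\qquad m_i\sim\mathrm{Poi}(T_bb_i),\qquad f_i=(1-\eta)b_i+\eta s_i. \tag{1}
$$

Here $s_i$ and $b_i$ are the masses given to $\Delta_i$ by a known signal density $f_s$ and an unknown background density $f_b$. We write $f=(1-\eta)f_b+\eta f_s$ and denote the three distributions by $F_s,F_b,F$. The totals are $N=\sum n_i$ and $M=\sum m_i$. We wish to estimate $\eta\in[0,1)$ and to test $H_0:\eta=0$ against $H_1:\eta>0$.

Put $\Lambda=T+T_b$, $\pi=T/\Lambda$ and $\nu=\Lambda\pi(1-\pi)$. Limits are taken as

$$
\Lambda\to\infty,\qquad \pi\to\pi_0\in(0,1). \tag{2}
$$

The expected number of events per bin may vanish, stay bounded or diverge.

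Banerjee and Algeri (2026a) observed that $\eta$ can be inferred from a wrong postulated background $g$ by estimating one scalar, the compensator. Their binned version (2026b, Propositions 1 and 2) states that the resulting estimator is asymptotically normal when $f_s$ and $g$ are continuously differentiable and $T/k$, $T_b/k$ have finite positive limits. It does not show how much is lost through the choice of $g$. It also gives no guarantee for the very small $p$-values on which discoveries rest.

Two later papers address parts of this gap in related models. Gambhir, Mastandrea and Thaler (2026) weight events by an estimated likelihood ratio, with a parametric background and asymptotic calibration. Wang and Liu (2026) give exact upper limits for many Poisson channels with known exposure ratios. Their channel weights are fixed in advance, and the efficient choice depends on the unknown backgrounds.

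Section 2 identifies the best postulated background. Section 3 attains the corresponding variance without smoothness, shows that no regular estimator does better, and gives finite-sample confidence sets. Section 4 contains the main result: an exact test that learns its weights from bins holding as few as one event, with a matching bound for all valid tests. We do not treat the problem without a background-only sample.

## 2. Compensator-based inference with arbitrary weights

For a bounded function $h$ on $\mathcal X$, let $\theta,\delta,\kappa$ be its means under $F,F_b,F_s$. The compensator is $\delta$. If $D(h)=\kappa-\delta$ is not zero, then

$$
\eta=\frac{\theta-\delta}{\kappa-\delta}.
$$

Banerjee and Algeri replace $\theta$ and $\delta$ by sample means, with $h$ proportional to $f_s/g-1$. On the scale $\sqrt\nu$, the limiting variance in their Proposition 1 is $V(h)/D(h)^2$, where

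$$
V(h)=(1-\pi_0)\operatorname{Var}_F h+\pi_0(1-\eta)^2\operatorname{Var}_{F_b}h .
$$

The variance for a fitted $g_\beta$ in their Proposition 2 has the same form. Indeed, its extra terms all contain the gradient in $\beta$ of $(\theta-\delta)/(\kappa-\delta)$, and this ratio equals $\eta$ for every $\beta$. The next lemma, proved in Appendix A.1, therefore bounds both variances from below.

**Lemma 1.** *Suppose $F_s\ne F_b$, and define*

$$
\omega=1-\pi_0+\pi_0(1-\eta)^2,\qquad \tau=\frac{(1-\pi_0)\eta}{\omega},\qquad g_*=(1-\tau)f_b+\tau f_s .
$$

*Let $\mathcal I=\int (f_s-f_b)^2/g_*\in(0,\infty]$. The infimum of $V(h)/D(h)^2$ over bounded $h$ with $D(h)\neq0$ is*

$$
\sigma_*^2=\omega\{1/\mathcal I-\tau(\eta-\tau)\}.
$$

*If $\eta>0$, it is positive and is attained by $h=f_s/g_*-1$.*

Thus the best density to postulate is the true background with a specific amount of signal added.

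Both procedures below use a partition of the bins into *blocks* $B_1,\dots,B_J$ and an integer $L\ge2$, chosen before seeing the data. For the asymptotic statements we require

$$
L\to\infty,\qquad JL^5=o(\Lambda). \tag{3}
$$

When $T\asymp k$, one may take $J\le\sqrt k$ and $L=\lceil\log k\rceil$. We say that the blocks *shrink* if their largest diameter, as subsets of $\mathcal X$, tends to zero. Shrinking blocks satisfying (3) exist whenever the largest bin diameter tends to zero.

Throughout, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. Efficient inference on the signal intensity

Set each event aside independently with probability $1/L$, to form a pilot sample. Let $\tilde f$ and $\tilde b$ be the pilot's relative frequencies over blocks in the two samples. Let $\tilde\pi$ be its fraction of physics events, and let $s^B$ be the vector of signal masses of the blocks. Put

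$$
\tilde\eta=\min\{1,\ |\tilde f-\tilde b|_1/|s^B-\tilde b|_1\}.
$$

Let $\mathcal H$ be the set of functions that are constant on blocks and take values in $[0,L]$. Substituting $\tilde f,\tilde b,\tilde\pi,\tilde\eta$ into $D$ and $V$ gives functionals $\tilde D$ and $\tilde V$ on $\mathcal H$. Define $\hat h$ as the solution of least norm of the concave quadratic program

$$
\max_{h\in\mathcal H}\ \{2\tilde D(h)-\tilde V(h)\}.
$$

Set $\hat h=0$ if a pilot quantity is undefined.

Let $N'$ and $M'$ be the numbers of remaining events in the two samples. Let $\hat\theta,\hat\delta$ be the sample means of $\hat h$ over these events, and $\hat\sigma^2_\theta,\hat\sigma_\delta^2$ the unbiased sample variances. The mean $\kappa=\int\hat h\,dF_s$ is known. Define

$$
\hat\eta=\frac{\hat\theta-\hat\delta}{\kappa-\hat\delta},\qquad \hat v(e)=\frac{\hat\sigma_\theta^2}{N'}+(1-e)^2\frac{\hat\sigma_\delta^2}{M'} .
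$$

For fixed $\alpha\in(0,1)$, put $z=z_{\alpha(1-1/L)/2}$ and

$$
\mathcal C=\Big\{e\in[0,1]:\ |\hat\theta-e\kappa-(1-e)\hat\delta|\le z\sqrt{\hat v(e)}+\frac{(1+2z)L^2}{\alpha\min(N',M')}\Big\}.
$$

If $\min(N',M')<2$, take $\mathcal C=[0,1]$.

**Proposition 1.**

*(a) For all $k,s,b,T,T_b,\eta$, all blocks and all $L\geq 2$, we have $P(\eta\in\mathcal C)\ge1-\alpha$.*

*(b) Fix $\eta\in[0,1)$ and any two densities with $F_s\neq F_b$. Assume (2), (3) and shrinking blocks. Then*

$$
\sqrt\nu\,(\hat\eta-\eta)\xrightarrow{d}\mathcal N(0,\sigma_*^2),\qquad \sqrt\nu\,\operatorname{diam}\mathcal C\le 2z_{\alpha/2}\,\sigma_*+o_P(1).
$$

*If $\sigma_*>0$, then also $(\kappa-\hat\delta)(\hat\eta-\eta)/\sqrt{\hat v(\hat\eta)}\xrightarrow{d}\mathcal N(0,1)$.*

*(c) In the setting of (b), let $\eta>0$. There is a bounded function $a$ with $\int a\,dF_b=0$ that has the following property. Call an estimator $\bar\eta$ regular if $\sqrt\nu(\bar\eta-\eta_u)$ has the same limit law for all $u\in\mathbb R$ under*

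$$
\eta_u=\eta+u/\sqrt\nu,\qquad f_{b,u}=f_b\,(1+ua/\sqrt\nu).
$$

*Then $\hat\eta$ is regular. The limit law of any regular estimator, even one that uses the unbinned events, is the convolution of $\mathcal N(0,\sigma_*^2)$ with a probability distribution.*

The proof is in Appendix A.2. Estimating mixture weights efficiently through fine partitions goes back to Hall and Titterington (1984); see also Gassiat, Rousseau and Vernet (2018). Romano and Wolf (2000) combined finite-sample coverage with efficient length for a bounded mean. The correction term in $\mathcal C$ is not optimized and will be conservative in moderate samples. The test of Section 4 needs neither a correction nor a pilot.

### 3.1. Case study: comparison with a fixed postulated background

The gain in variance can be arbitrarily large. On $[-1,1]$ take $\eta=0$, $g=1/2$, $f_s=(1+\epsilon x)/2$ and $f_b=3(1+x^2)/8$. The weight $f_s/g-1$ has $V/D^2=18/(5\epsilon^2)$. The weight $x^2$ has $V/D^2=153/7$, so $\sigma_*^2<22$ for every $\epsilon\in(0,1)$.

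Computing $\kappa$ from the binned weight also matters. On $[0,1]^d$ with a cubic grid, take $g=f_b=1$, and let $f_s$ be $1/2$ plus the first coordinate. With $S=f_s-1$ and bin centres $x_i$,

$$
\sum_i b_iS(x_i)=0,\qquad \sum_is_iS(x_i)=\frac{1-k^{-2/d}}{12},\qquad \int S\,dF_s=\frac1{12}.
$$

The estimator of Banerjee and Algeri (2026b) uses the last integral in its denominator, so it is centred at $\eta(1-k^{-2/d})$. When $T\asymp k$, $\eta>0$ and $d\ge4$, this bias is not $o(T^{-1/2})$. Their Proposition 1 therefore needs a restriction on the dimension, although its use under $H_0$ is unaffected. Proposition 1 above holds for all $d$.

## 4. Optimal detection under an arbitrary background

A fixed density looks nearly constant at the scale of a fine grid. Actual backgrounds need not, for instance when pixels have different noise rates. From now on $k,s,b,\eta$ and the level $\alpha$ may all change with $\Lambda$. An individual $b_i$ then cannot, in general, be estimated consistently.

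Let $t_i=n_i+m_i$ and $K=N+M$. Let $k_{jt}$ be the number of bins in $B_j$ with total $t$. A bin $i\in B_j$ with $t_i=t\ge1$ receives the weight

$$
\hat w_i=\begin{cases}\min\Big\{L,\ \dfrac{K}{t\,k_{jt}}\displaystyle\sum_{l\in B_j:\ t_l=t-1}s_l\Big\},& t\le L,\\[3mm] \min\{L,\ Ks_i/t\},& t>L.\end{cases} \tag{4}
$$

When $s$ is constant on $B_j$, the first line is a truncation of $s_i/\hat g_i$, with $\hat g_i=tk_{jt}/(Kk_{j,t-1})$. This is the Good–Turing estimate of the probability of a bin with $t-1$ events (Good, 1953; Robbins, 1956). Each event is thus left out of the background postulated for it.

The test statistic is

$$
U=\sum_{i:\,t_i\geq1}\hat w_i\Big(n_i-\frac NKt_i\Big).
$$

It equals $NM/K$ times the difference between the physics mean of $\hat w$ and its estimated compensator. Let $U^*$ be its value when the $N$ physics labels are given to a uniformly random subset of the $K$ events. The $p$-value is $\hat p=P^*(U^*\ge U)$, where $P^*$ refers to this relabelling. Conditioning on totals in this way is classical for a single pair of counts (Cousins, Linnemann and Tucker, 2008).

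To describe the power, let $\bar s_i$ be the average of $s$ over the block containing $i$, and write $\operatorname{po}_t(\lambda)=e^{-\lambda}\lambda^t/t!$. For $t\ge1$ define

$$
s_{jt}=\sum_{i\in B_j}\bar s_i\operatorname{po}_{t-1}(\Lambda b_i),\qquad b_{jt}=\sum_{i\in B_j}b_i\operatorname{po}_{t-1}(\Lambda b_i),
$$

and set

$$
I=\sum_{j=1}^J\sum_{t\ge1}\frac{s_{jt}^2}{b_{jt}}-1,\qquad \mu=\eta\sqrt{\nu I}. \tag{5}
$$

The information $I$ is the $\chi^2$-divergence between signal and background when an event is described only by its block and by the number of events in its bin. We assume:

**(A1)** All $b_i$ are positive. For some constant $R$, which the test does not use, $s_i\le Rb_l$ whenever $i$ and $l$ lie in the same block.

**(A2)** $\sum_i|s_i-\bar s_i|\to0$ and $\liminf I>0$.

Apart from the lower bound in (A1), the background may vary freely within a block. Let $\mathcal R(b)$ be the set of backgrounds obtained by permuting the entries of $b$ within blocks. All of them have the same $I$ and satisfy the same assumptions.

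Call a possibly randomized test $\psi$ *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under $\eta=0$ for every background. A valid test may be designed with knowledge of $T$, $T_b$ and the alternative $(\eta,b)$.

**Proposition 2.**

*(a) The test $\{\hat p\le\alpha\}$ is valid at level $\alpha$ for all $k,s,T,T_b,\alpha$, all blocks and all $L$.*

*Now assume (2), (3), (A1), (A2) and $\eta\to0$. Let $\alpha\in(0,1)$ be any sequence of levels, and fix $\varepsilon\in(0,1)$.*

*(b) The power of this test satisfies*

$$
P_{\eta,b}(\hat p\le\alpha)\ge\Phi\big((1-\varepsilon)\mu-z_\alpha\big)-o(1).
$$

*(c) Every sequence of tests valid at level $\alpha$ satisfies*

$$
\min_{b'\in\mathcal R(b)}E_{\eta,b'}\psi\le\Phi\big((1+\varepsilon)\mu-z_\alpha\big)+o(1).
$$

*(d) Let $f_s$ and $f_b$ be fixed, with $f_s$ bounded, $f_b$ bounded away from zero and $F_s\ne F_b$. Let the blocks shrink. Then (A1) and (A2) hold automatically, $I\to\int f_s^2/f_b-1$, and the bound in (c) holds for $E_{\eta,b}\psi$ itself.*

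The proof is in Appendices A.3–A.5. Part (b) holds along every sequence of backgrounds, so it is uniform over $\mathcal R(b)$. Parts (b) and (c) therefore identify $\mu$, to first order, as the largest number of standard deviations of significance that can be guaranteed. This is true whether $\mu$ stays bounded or diverges. For bounded $\mu$, letting $\varepsilon\downarrow0$ shows that the maximin power is $\Phi(\mu-z_\alpha)+o(1)$.

Part (d) concerns fixed densities, as in Banerjee and Algeri (2026b). There the test is asymptotically as sensitive as the best valid test tailored to the true $f_b$.

Empirical Bayes weights are familiar from the theory of efficient estimation with incidental parameters (Lindsay, 1983; Bickel and Klaassen, 1986). Strasser (1996) proved bounds for permutation-invariant estimators in that theory. Those results concern the $\sqrt{\Lambda}$ scale, whereas Proposition 2 covers vanishing levels and all ratios $\Lambda/k$ with one exact test. The switch from Good–Turing to raw frequencies in (4), and the comparison with a competitor who knows a distribution up to permutation, follow Orlitsky and Suresh (2015).

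### 4.1. Case study: a background that varies from bin to bin

Take one block, $s_i=1/k$ and $\Lambda=\lambda k$ with $\lambda>0$ fixed. Half of the bins have $b_i=1/(2k)$ and half have $b_i=3/(2k)$, in an unknown arrangement.

Consider first any nonconstant weights $h_i$ chosen in advance. Over a random arrangement, $\sum h_i(s_i-b_i)$ has mean zero and variance $\operatorname{Var}_{F_s}(h)/\{4(k-1)\}$. The signal therefore shifts $\hat\theta-\hat\delta$ by only $O_P(\eta)$ standard deviations, however large $k$ is.

Now consider (5). The variable $t-1$ has mean $\lambda$ under $(s_{1t})$. Under $(b_{1t})$ it has mean $5\lambda/4$ and variance $5\lambda/4+3\lambda^2/16$. By Cauchy–Schwarz,

$$
I\ge\frac{\lambda}{20+3\lambda}.
$$

At any fixed level, the test based on (4) thus has power tending to one when $\eta\to0$ and $\eta\sqrt k\to\infty$.

## Appendix A. Proof of main results

### A.1. Proof of Lemma 1

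The distribution $G_*$ with density $g_*$ is the mixture of $F$ and $F_b$ with weights $(1-\pi_0)/\omega$ and $\pi_0(1-\eta)^2/\omega$. The means of $h$ under these components differ by $\eta D(h)$. By the law of total variance,

$$
V(h)=\omega\{\operatorname{Var}_{G_*}h-\tau(\eta-\tau)D(h)^2\}.
$$

Cauchy–Schwarz gives $\operatorname{Var}_{G_*}h/D(h)^2\ge1/\mathcal I$.

Conversely, let $h_c$ be $(f_s-f_b)/g_*$ truncated to $[-c,c]$, with $0/0=0$. Then $\operatorname{Var}_{G_*}h_c\le\int h_c^2g_*\le D(h_c)$, and $D(h_c)\uparrow\mathcal I$ as $c\to\infty$. This proves the formula.

If $\eta>0$, then $0<\tau<1$. Hence $f_s/g_*-1=(1-\tau)(f_s-f_b)/g_*$ is bounded and attains the infimum. Positivity follows from $\operatorname{Var}_Fh\ge\eta(1-\eta)D(h)^2$. $\square$

### A.2. Proof of Proposition 1

**Part (a).** Condition on the pilot and on $N',M'\ge2$. By Poisson thinning, the remaining events form two independent i.i.d. samples. The variable

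$$
W=\hat\theta-\eta\kappa-(1-\eta)\hat\delta
$$

is a sum of independent centred terms $X_l$, each bounded in modulus by $\xi=L/\min(N',M')$. Let $v$ be its variance.

For any sum of independent centred variables with variance $v>0$, the $L_1$-Wasserstein distance to $\mathcal N(0,v)$ is at most $v^{-1}\sum E|X_l|^3$ (Goldstein, 2010). So, on an enlarged space, there is a standard normal $Z$ with

$$
E|W-\sqrt v\,Z|\le\xi. \tag{6}
$$

This is trivial if $v=0$.

The unbiased sample variance $\hat\sigma^2$ of $n\ge2$ i.i.d. variables in $[0,L]$ has variance at most $(\mu_4+\sigma^4)/n\le2L^2\sigma^2/n$, where $\mu_4$ is the fourth central moment. Since $\sigma|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|$, we get $E(\hat\sigma-\sigma)^2\le2L^2/n$. The triangle inequality in $\mathbb R^2$ then yields

$$
E\big|\sqrt{\hat v(\eta)}-\sqrt v\big|\le2\xi. \tag{7}
$$

If $\eta\notin\mathcal C$, then either $|Z|>z$ or

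$$
|W-\sqrt v\,Z|+z\big|\sqrt{\hat v(\eta)}-\sqrt v\big|>(1+2z)\xi L/\alpha .
$$

The first event has probability $\alpha(1-1/L)$. By (6), (7) and Markov's inequality, the second has probability at most $\alpha/L$.

**Part (b).** Averages of an integrable function over shrinking blocks converge to it in $L_1$, as one sees by approximating it with continuous functions. Hence the vectors of block masses satisfy $|s^B-b^B|_1\to\int|f_s-f_b|>0$. They also satisfy $f^B-b^B=\eta(s^B-b^B)$.

A histogram of $n$ observations on $J$ cells has expected $\ell_1$ error at most $\sqrt{J/n}$. Therefore

$$
|\tilde f-f^B|_1+|\tilde b-b^B|_1+|\tilde\eta-\eta|+|\tilde\pi-\pi|=O_P\big(\sqrt{JL/\Lambda}\big).
$$

Let $V_\pi$ be $V$ with $\pi$ in place of $\pi_0$, so that $V_\pi=V(1+o(1))$ uniformly in $h$. Put $\Psi=2D-V_\pi$. By (3),

$$
\sup_{\mathcal H}|2\tilde D-\tilde V-\Psi|=O_P\big(L^2\sqrt{JL/\Lambda}\big)=o_P(1).
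$$

Thus $\Psi(\hat h)\ge\sup_{\mathcal H}\Psi-o_P(1)$.

For any bounded $h$ and any real $c$, the block average of $ch$, plus a suitable constant, eventually lies in $\mathcal H$. It follows that $\liminf\sup_{\mathcal H}\Psi\ge2cD(h)-c^2V(h)$. Optimizing over $c$ and $h$ gives $\liminf\sup_{\mathcal H}\Psi\ge1/\sigma_*^2\in(0,\infty]$.

Whenever $\Psi>0$, we have $D\ge\Psi/2$ and $V_\pi/D^2\le1/\Psi$. Together with Lemma 1, this shows that for some $c_0>0$,

$$
P\{D(\hat h)\ge c_0\}\to1,\qquad V(\hat h)/D(\hat h)^2\xrightarrow{P}\sigma_*^2. \tag{8}
$$

Next, $\hat\eta-\eta=W/(\kappa-\hat\delta)$, and

$$
\kappa-\hat\delta=D(\hat h)+O_P(L/\sqrt\Lambda),\qquad \nu v=V(\hat h)(1+o_P(1)),\qquad \sqrt\nu\,\xi=o_P(1).
$$

With (6) and (8), these give $\sqrt\nu(\hat\eta-\eta)=\sigma_*Z+o_P(1)$.

The map $e\mapsto\sqrt{\hat v(e)}$ is Lipschitz with constant $L/\sqrt{M'}$. By (7), therefore, $\sqrt{\nu\hat v(\hat\eta)}/(\kappa-\hat\delta)\to\sigma_*$ in probability. This proves the studentized limit.

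Finally, every $e\in\mathcal C$ satisfies

$$
\big(|\kappa-\hat\delta|-zL/\sqrt{M'}\big)\,|e-\hat\eta|\le z\sqrt{\hat v(\hat\eta)}+O_P(L^2/\Lambda).
$$

Since $z\to z_{\alpha/2}$ and $L^4=o(\Lambda)$, the bound on the diameter follows.

**Part (c).** Let $h$ be the minimizer in Lemma 1, scaled so that $D(h)=V(h)=1/\sigma_*^2$. Let $\theta$ and $\delta$ be its means under $F$ and $F_b$. This $h$ maximizes $2D-V$ over bounded functions. Differentiating in every bounded direction gives, almost everywhere,

$$
f_s-f_b=(1-\pi_0)(h-\theta)f+\pi_0(1-\eta)^2(h-\delta)f_b .
$$

Take $a=-\pi_0(1-\eta)(h-\delta)$. The physics density under $(\eta_u,f_{b,u})$ is then

$$
f\,\big\{1+u(1-\pi_0)(h-\theta)/\sqrt\nu+O(1/\nu)\big\},
$$

uniformly on $\mathcal X$. Both scores are bounded, so the pair of unbinned Poisson processes is locally asymptotically normal in $u$. Its information is

$$
\lim\Big\{\frac T\nu(1-\pi_0)^2\operatorname{Var}_Fh+\frac{T_b}\nu\pi_0^2(1-\eta)^2\operatorname{Var}_{F_b}h\Big\}=V(h)=\sigma_*^{-2}.
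$$

In a locally asymptotically normal family, the limit law of a regular estimator has the centred normal law with variance equal to the inverse information as a convolution factor (Hájek, 1970). This proves the lower bound.

It remains to show that $\hat\eta$ is regular. By contiguity, (8) holds under each fixed $u$. The perturbation changes $D(\hat h)$ by $O(L/\sqrt\nu)$. It changes $V(\hat h)$ by a factor $1+o(1)$, because the density ratios tend uniformly to one. The argument after (8) therefore applies under $u$ and gives the same limit. $\square$

### A.3. Two auxiliary lemmas

For the rest of the appendix, the asymptotic assumptions of Proposition 2 are in force, except in the proof of its part (a). Define

$$
q_i=(1-\pi\eta)b_i+\pi\eta s_i,\qquad w_i=\frac{s_i}{q_i},\qquad \gamma=\frac{\pi(1-\pi)\eta}{1-\pi\eta}.
$$

The totals $t_i\sim\mathrm{Poi}(\Lambda q_i)$ are independent. Given the totals, the events carry the physics label independently. In bin $i$ they do so with probability

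$$
\pi f_i/q_i=\pi+\gamma(w_i-1). \tag{9}
$$

By (A1), $\max_i|q_i/b_i-1|\to0$. After doubling $R$, we may assume that $s_i$ and $\bar s_i$ are at most $R\min(b_i,q_i)$. We may also assume $L\ge R\geq1$.

For $1\le t\le L$, the bins of $B_j$ with total $t$ form a *class*. Each bin with total above $L$ is a class by itself. On the nonempty bins, define

$$
\langle u,u'\rangle=\Lambda^{-1}\sum_it_iu_iu_i',
$$

with norm $\|\cdot\|$. Let $\Pi$ denote averaging within classes. It is an orthogonal projection for this inner product.

**Lemma 2.** *In probability,*

$$
\|1\|\to1,\qquad \langle\Pi w,1\rangle\to1,\qquad \|\hat w-\Pi w\|\to0,\qquad \|\Pi w-1\|^2-I\to0 .
$$

*Proof.* Both $\|1\|^2=K/\Lambda$ and $\langle\Pi w,1\rangle=\langle w,1\rangle$ have mean one and variance $O(1/\Lambda)$. For the other two limits we repeatedly use

$$
t\operatorname{po}_t(\lambda)=\lambda\operatorname{po}_{t-1}(\lambda). \tag{10}
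$$

*Step 1: stability of the information.* For probability vectors $x,y$ with $y_i>0$ and $x_i\le Ry_i$, put

$$
x_{jt}=\sum_{i\in B_j}x_i\operatorname{po}_{t-1}(\Lambda y_i),\qquad y_{jt}=\sum_{i\in B_j}y_i\operatorname{po}_{t-1}(\Lambda y_i),
$$

$$
H_\ell(x,y)=\sum_j\sum_{t=1}^{\ell}\frac{x_{jt}^2}{y_{jt}}+\sum_i\frac{x_i^2}{y_i}\sum_{t>\ell}\operatorname{po}_{t-1}(\Lambda y_i).
$$

Then $H_\infty(\bar s,b)=I+1$. We claim that

$$
H_L(s,q)=I+1+o(1). \tag{11}
$$

First, $|H_L(s,q)-H_L(\bar s,q)|\le2R|s-\bar s|_1\to0$.

Second,

$$
H_\ell(x,y)-H_\infty(x,y)=\sum_j\sum_{t>\ell}\min_c\sum_{i\in B_j}y_i\operatorname{po}_{t-1}(\Lambda y_i)\Big(\frac{x_i}{y_i}-c\Big)^2 .
$$

When $x=\bar s$ we may take $c=\Lambda\bar s_i/t$, which is constant on $B_j$. By (10),

$$
\sum_{t>\ell}\operatorname{po}_{t-1}(\lambda)\Big(1-\frac\lambda t\Big)^2=\sum_{t>\ell}\operatorname{po}_t(\lambda)\frac{(t-\lambda)^2}{\lambda t}\le\frac1\ell .
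$$

Hence $0\le H_\ell(\bar s,y)-H_\infty(\bar s,y)\le R^2/\ell$ for $y=b$ and for $y=q$.

Third, $|\lambda\operatorname{po}_t'(\lambda)|\le t+1$. So $\max_i|\operatorname{po}_t(\Lambda q_i)-\operatorname{po}_t(\Lambda b_i)|\to0$ for each fixed $t$. The function $x^2/y$ is Lipschitz on the cone $0\le x\le Ry$. It follows that $H_\ell(\bar s,q)-H_\ell(\bar s,b)\to0$ for each fixed $\ell$.

Combining these three facts and letting $\ell\to\infty$ proves (11).

*Step 2: a common approximation of the weights.* Let $r_{jt}=x_{jt}/y_{jt}\in[0,R]$, evaluated at $(x,y)=(s,q)$. For $i\in B_j$, put $w_i^0=r_{jt_i}$ if $1\le t_i\le L$, and $w_i^0=w_i$ otherwise. Let $\tilde w$ be (4) with $\Lambda$ in place of $K$. For $1\le t\le L$ define

$$
Y_{jt}=\sum_{i\in B_j}\Big(s_i\mathbf 1\{t_i=t-1\}-\frac{t\,r_{jt}}\Lambda\mathbf 1\{t_i=t\}\Big),
$$

$$
Y'_{jt}=\frac t\Lambda\sum_{i\in B_j}(w_i-r_{jt})\mathbf 1\{t_i=t\}.
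$$

By (10) and $s_i\le Rq_i$, both have mean zero and variance at most

$$
\frac{R^2t}\Lambda\sum_{i\in B_j}q_i\{\operatorname{po}_t(\Lambda q_i)+\operatorname{po}_{t-1}(\Lambda q_i)\}.
$$

These bounds sum to at most $2R^2L/\Lambda$ over the $JL$ pairs $(j,t)$. By Cauchy–Schwarz, $E\sum|Y_{jt}|$ and $E\sum|Y_{jt}'|$ are at most $RL\sqrt{2J/\Lambda}$.

The class $(j,t)$ contributes at most $L|Y_{jt}|$ to $\|\tilde w-w^0\|^2$, and at most $R|Y_{jt}'|$ to $\|\Pi w-w^0\|^2$. Bins with $t_i>L$ contribute nothing to the second norm. Their expected contribution to the first is at most

$$
\frac{R^2}{\Lambda L}\sum_iE(t_i-\Lambda q_i)^2=\frac{R^2}L .
$$

By (3), both norms tend to zero in probability. Since $|\hat w_i-\tilde w_i|\le|K/\Lambda-1|\,\tilde w_i$, we obtain $\|\hat w-\Pi w\|\to0$.

*Step 3: the norm.* By (10), $E\|w^0\|^2=H_L(s,q)$. The variables $t_i(w_i^0)^2$ are independent. Each differs from $t_iw_i^2$ by at most $R^2t_i\mathbf 1\{t_i\le L\}$, so its variance is at most $2R^4(1+L)\Lambda q_i$. Hence $\operatorname{Var}\|w^0\|^2=O(L/\Lambda)$.

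With (11) and Step 2, this gives $\|\Pi w\|^2=I+1+o_P(1)$. Expanding $\|\Pi w-1\|^2$ completes the proof. $\square$

The next lemma is an instance of the exchangeable-pair method of Chatterjee (2007).

**Lemma 3.** *Let $x_1,\dots,x_n$ sum to zero, let $y_1,\dots,y_n$ lie in an interval of length $r$, and let $\rho$ be a uniform permutation. Then $X=\sum_lx_ly_{\rho(l)}$ satisfies $Ee^X\le\exp(r^2\sum_l x_l^2/4)$.*

*Proof.* Choose independent uniform indices $l,l'$, and obtain $X'$ by swapping $\rho(l)$ and $\rho(l')$. The pair $(X,X')$ is exchangeable, and $X-X'=(x_l-x_{l'})(y_{\rho(l)}-y_{\rho(l')})$. Thus

$$
E[X-X'\mid\rho]=\frac{2X}n,\qquad E[(X-X')^2\mid\rho]\le\frac{2r^2}n\sum_l x_l^2 .
$$

For $\lambda\ge0$, it follows that

$$
E[Xe^{\lambda X}]=\frac n4E\big[(X-X')(e^{\lambda X}-e^{\lambda X'})\big]\le\frac{n\lambda}4E\big[(X-X')^2e^{\lambda X}\big]\le\frac{\lambda r^2}2\sum_l x_l^2\ Ee^{\lambda X}.
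$$

Divide by $Ee^{\lambda X}$ and integrate over $\lambda\in[0,1]$. $\square$

### A.4. Proof of Proposition 2(a) and (b)

If $\eta=0$, then given $t$ and $N$ the physics events form a uniform subset of size $N$. The weights depend only on $t$. This proves (a).

For the remaining parts, it suffices to consider subsequences along which $\mu\to\mu_0\in[0,\infty]$ and $\alpha$ converges in $[0,1]$. Note that $\mu^2\asymp\eta^2\Lambda$.

Let $c_i=\hat w_i-K^{-1}\sum_lt_l\hat w_l$. Then $U=\sum c_in_i$, $\langle c,1\rangle=0$, $\Pi c=c$ and $|c_i|\le L$. Lemma 2 gives $\|c-(\Pi w-1)\|\to0$. By (9),

$$
E[U\mid t]=\gamma\Lambda\langle c,\Pi w-1\rangle=\eta\nu I(1+o_P(1)),\qquad \operatorname{Var}(U\mid t)=\nu I(1+o_P(1)).
$$

Since $L^2=o(\Lambda)$, Lindeberg's theorem applies to the event labels given $t$. Hence

$$
U/\sqrt{\nu I}=\mu(1+o_P(1))+\zeta,\qquad \zeta\xrightarrow{d}\mathcal N(0,1). \tag{12}
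$$

*Case $\mu_0<\infty$.* Under $P^*$, the variable $U^*$ is the sum of a simple random sample from a centred population. Its variance is

$$
\frac{NM}{K(K-1)}\Lambda\|c\|^2=\nu I(1+o_P(1)).
$$

Such a sum is asymptotically normal if the sampling fraction stays away from $0$ and $1$ and the largest square is negligible relative to the sum of squares (Hájek, 1960). Both conditions hold in probability. Therefore $\hat p=1-\Phi(\mu+\zeta)+o_P(1)$. The limit law of $\hat p$ is continuous, so $P(\hat p\le\alpha)-\Phi(\mu-z_\alpha)\to0$ uniformly in $\alpha$.

*Case $\mu_0=\infty$.* Fix $1-\varepsilon/2<y<y'<1$. Write $c=c'+c''$, where $c'$ is $\Pi w$ minus its average over the $K$ events. Then

$$
|c_i'|\le R,\qquad \|c'\|^2=I+o_P(1),\qquad \|c''\|=o_P(1),\qquad \langle c',1\rangle=\langle c'',1\rangle=0 .
$$

Split $U^*=U'+U''$ accordingly.

Apply Lemma 3 to the events, with the zero-one labels as the permuted vector. Chernoff's bound gives $P^*(U''\ge x)\le\exp\{-x^2/(\Lambda\|c''\|^2)\}$ for $x>0$. So, with probability tending to one,

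$$
P^*\big(U''\ge(y'-y)\mu\sqrt{\nu I}\big)\le e^{-\mu^2}. \tag{13}
$$

For $U'$, take $\lambda=y\eta\to0$. If the labels were independent Bernoulli$(N/K)$ variables, a Taylor expansion would give

$$
\log Ee^{\lambda U'}=\tfrac12y^2\mu^2(1+o_P(1)).
$$

The law $P^*$ is this product law conditioned on the number of labels being $N$. Conditioning multiplies $Ee^{\lambda U'}$ by a ratio of two probabilities of that event: the numerator under the law tilted by $e^{\lambda U'}$, the denominator under the untilted law.

Under the tilted law the labels are independent, with success probabilities bounded away from $0$ and $1$. The numerator is therefore $O(K^{-1/2})$, by Fourier inversion. The denominator is of exact order $K^{-1/2}$, by Stirling's formula. So the ratio is bounded, and Chernoff's bound yields

$$
P^*\big(U'\ge y\mu\sqrt{\nu I}\big)\le\exp\{-\tfrac12y^2\mu^2(1+o_P(1))\}. \tag{14}
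$$

By (12), $U\ge y'\mu\sqrt{\nu I}$ with probability tending to one. By (13) and (14), it follows that $\hat p\le1-\Phi((1-\varepsilon/2)\mu)$ with probability tending to one.

If $z_\alpha\le(1-\varepsilon/2)\mu$, the power therefore tends to one. Otherwise the bound in (b) tends to zero, and there is nothing to prove. $\square$

### A.5. Proof of Proposition 2(c) and (d)

We may assume $\eta>0$. Neither $I$ nor the claimed bounds depend on $L$. We may therefore replace $L$ by $\min(L,\lceil1/\eta\rceil)$. Then (3) still holds, and $L\eta^2\to0$.

Put $r=1+\varepsilon/2$. When $\mu_0=\infty$ we may assume $z_\alpha>r\mu$, since otherwise the claimed bound tends to one.

*Step 1: a binomial comparison.* Let $\mathcal F$ be a $\sigma$-field that determines $t$ and a vector $u$ with $|u_i|\le R$. Let $\bar P$ and $P_0$ agree on $\mathcal F$. Given $\mathcal F$, let the $n_i$ be independent, with law $\mathrm{Bin}(t_i,\pi+\gamma u_i)$ under $\bar P$ and $\mathrm{Bin}(t_i,\pi)$ under $P_0$. Suppose that $E_0\psi\le\alpha$, and that $\|u\|^2-I\to0$ uniformly on an event $\mathcal G\in\mathcal F$. We claim that

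$$
\bar E\psi\le\Phi(\mu-z_\alpha)+o(1)\qquad\text{if }\mu_0<\infty\text{ and }\bar P(\mathcal G)\to1, \tag{15}
$$

$$
\bar E[\psi\mathbf 1_{\mathcal G}]\le\exp\{-\tfrac12(r-1)^2\mu^2(1+o(1))\}\qquad\text{if }\mu_0=\infty. \tag{16}
$$

Given $\mathcal F$, the likelihood ratio $\mathcal L=d\bar P/dP_0$ is a product over events of factors $1+X_l$. Under $P_0$ the $X_l$ are independent, centred and uniformly $O(\eta)$. On $\mathcal G$ their variances sum to

$$
\frac{\gamma^2\Lambda\|u\|^2}{\pi(1-\pi)}=\mu^2(1+o(1)).
$$

In the situation of (15), $\log\mathcal L\to\mathcal N(-\mu_0^2/2,\mu_0^2)$ under $P_0$. For every $x>0$,

$$
\bar E\psi\le x\alpha+1-E_0\min(\mathcal L,x).
$$

Take limits and minimize over $x$. This gives the Neyman–Pearson bound for a normal shift $\mu_0$, which is (15).

In the situation of (16), a Taylor expansion gives

$$
E_0[\mathcal L^r\mathbf 1_{\mathcal G}]\le\exp\{\tfrac12r(r-1)\mu^2(1+o(1))\}.
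$$

Also $\alpha\le e^{-r^2\mu^2/2}$. Hölder's inequality, $\bar E[\psi\mathbf 1_{\mathcal G}]\le(E_0[\mathcal L^r\mathbf 1_{\mathcal G}])^{1/r}\alpha^{1-1/r}$, now proves (16).

*Step 2: random rearrangement.* Write $D_2(P\|Q)=\log\int(dP/dQ)^2dQ$. If $D_2\to0$, the total variation distance tends to zero. By Cauchy–Schwarz, any $\chi$ with values in $[0,1]$ satisfies

$$
(E_P\chi)^2\le e^{D_2(P\|Q)}E_Q\chi. \tag{17}
$$

Let $\rho$ be uniform among the permutations of the bins that preserve every block. Let $P$ be the joint law of $\rho$ and the counts in (1) with background $(b_{\rho(i)})$. It suffices to bound $E_P\psi$.

Let $P'$ be the same law with $\bar s$ in place of $s$. Since $D_2(\mathrm{Poi}(x)\|\mathrm{Poi}(y))=(x-y)^2/y$ and $|s_i-\bar s_i|\le Rb_{\rho(i)}$,

$$
D_2(P\|P')\le\frac{T\eta^2R}{1-\eta}|s-\bar s|_1=o(\mu^2). \tag{18}
$$

Define $q_i'=(1-\pi\eta)b_{\rho(i)}+\pi\eta\bar s_i$ and $w_i'=\bar s_i/q_i'$. Both depend on $i$ only through $\rho(i)$. Let $\mathcal F$ be generated by $t$ and the sets $\rho(C)$, where $C$ ranges over the classes. Then $u=\Pi w'-1$ is $\mathcal F$-measurable.

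Apply Lemma 2 under $P$, given $\rho$, with $q$ and $w$ computed from the rearranged background. The lemma holds along every sequence of permutations, hence uniformly in $\rho$. Since $q_i/q_i'\to1$ uniformly,

$$
E_P\big[\|w'-w\|^2\mid\rho\big]\le R\sum_i|\bar s_iq_i/q_i'-s_i|\to0 .
$$

As $\Pi$ is a contraction, $\|u\|^2-I\to0$ in $P$-probability. For some deterministic $\epsilon_\Lambda\to0$, the event

$$
\mathcal G=\big\{K\le2\Lambda,\ \big|\|u\|^2-I\big|\le\epsilon_\Lambda\big\}\in\mathcal F
$$

therefore satisfies $P(\mathcal G)\to1$.

*Step 3: averaging within classes.* Under $P'$, the likelihood of $t$ does not change when $\rho$ is composed with a permutation within classes. Given $\mathcal F$, the restrictions of $\rho$ to the classes are thus independent uniform bijections $C\to\rho(C)$.

Let $Q$ be the law of $(n_i)$ given $\mathcal F$ under $P'$. Let $\bar Q=\bigotimes_i\mathrm{Bin}(t_i,\bar p_i)$, where $\bar p_i=\pi+\gamma u_i$. We compare them by a second-moment calculation; Han and Niles-Weed (2024) study such calculations for general permutation mixtures.

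Fix one arrangement compatible with $\mathcal F$ and put

$$
e_i=\frac{\gamma\sqrt{t_i}\,(w'-\Pi w')_i}{\sqrt{\bar p_i(1-\bar p_i)}} .
$$

These numbers sum to zero in each class, vanish when $t_i>L$, and satisfy $e_i^2=O(\eta^2t_i)$. For binomial mass functions,

$$
\sum_n\frac{\mathrm{Bin}(n;t,p)\,\mathrm{Bin}(n;t,p')}{\mathrm{Bin}(n;t,\bar p)}=\Big(1+\frac{(p-\bar p)(p'-\bar p)}{\bar p(1-\bar p)}\Big)^t\le\exp\Big\{\frac{t(p-\bar p)(p'-\bar p)}{\bar p(1-\bar p)}\Big\}.
$$

Apply this to two independent arrangements, and then use Lemma 3. With $\rho_C$ a uniform permutation of $C$, we obtain, uniformly on $\mathcal G$,

$$
D_2(Q\|\bar Q)\le\sum_C\log E\exp\Big(\sum_{i\in C}e_ie_{\rho_C(i)}\Big)\le\max_ie_i^2\sum_ie_i^2=O(L\eta^4\Lambda)=o(\mu^2). \tag{19}
$$

*Step 4: proof of (c).* Define $\bar P$ and $P_0$ as in Step 1, both agreeing with $P'$ on $\mathcal F$. Under $P_0$, the counts follow a mixture over $\rho$ of null models with background $q'$. Hence $E_0\psi\le\alpha$.

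If $\mu_0<\infty$, then (18), (19) and $P(\mathcal G)\to1$ give $\bar P(\mathcal G)\to1$ and $E_P\psi=\bar E\psi+o(1)$. The claim follows from (15).

If $\mu_0=\infty$, apply (17) first with (18), and then conditionally on $\mathcal F$ with (19). This gives

$$
E_P\psi\le P(\mathcal G^c)+e^{o(\mu^2)}\big(\bar E[\psi\mathbf 1_{\mathcal G}]\big)^{1/4},
$$

which tends to zero by (16).

*Step 5: proof of (d).* The bins have equal volume, so (A1) holds with $R=\sup f_s/\inf f_b$. Both the bin averages and the block averages of $f_s$ converge to $f_s$ in $L_1$, so $|s-\bar s|_1\to0$. By Cauchy–Schwarz,

$$
\sum_j\frac{(s^B_j)^2}{b_j^B}\le I+1\le\sum_i\frac{\bar s_i^2}{b_i}.
$$

Both bounds tend to $\int f_s^2/f_b>1$, by $L_1$ convergence of the averages and the Lipschitz property of $x^2/y$ on $0\le x\le Ry$. This proves (A2) and the limit of $I$. For the same reason, $\sum s_i^2/q_i\to\int f_s^2/f_b$.

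Now take $\bar P=P_{\eta,b}$, let $\mathcal F$ be generated by $t$, and put $u=w-1$. Let $P_0$ be the null model with background $q$. The variable $\|u\|^2$ has mean $\sum s_i^2/q_i-1=I+o(1)$ and variance $O(1/\Lambda)$. By (9), Step 1 applies with an event $\mathcal G$ such that $\bar P(\mathcal G)\to1$. The claim follows from (15) and (16). $\square$
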